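# Competitive Analysis under Arbitrary Feedback: A Doubly Logarithmic Bound on the Price of Adversarial Data in Finite Games with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider learning from $N\ge2$ experts over $T$ periods in a finite game with losses in $[0,1]$ and arbitrary feedback. Nature chooses both advice and outcomes, and Learner may randomize. We prove that, for every $\varepsilon\in(0,1]$, the minimax regret against an adversary is at most $C\ln\ln(8NT/\varepsilon)$ times the minimax regret against IID data, plus $\varepsilon$. The constant $C$ is universal, and both problems have the same $N$ and $T$. Against adaptive adversaries, regret means pseudo-regret. We also construct games with $T\le N$ in which an oblivious adversary forces $\Omega(\ln\ln N/\ln\ln\ln N)$ times the IID regret. Thus no universal constant relates the two values, and the upper bound is optimal up to a triply logarithmic factor.

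## 1 Introduction

A learner prepared for an adversary may face independent and identically distributed (IID) data instead. Spece [18] asks how much that preparation wastes. For experts under convex metric loss, and for linear optimization over a box, he shows that the adversarial and IID minimax regrets agree up to a constant. He proposes extending the comparison to every other online learning setting.

This paper makes the comparison for all finite games with expert advice at once. These include full information, bandits, feedback graphs, paid labels, and general partial monitoring. For most such games the minimax regret is not known up to constants, so one cannot simply compute the two values. The general theory of decision making does not settle the matter either. Its adversarial upper bounds pay for $\ln N$ nats of information, a factor absent from the corresponding lower bounds [9].

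Write $\mathrm{Val}_{\rm ada}$ and $\mathrm{Val}_{\rm iid}$ for the minimax pseudo-regrets against adaptive and IID data. Theorem 1 states that every finite game with losses in $[0,1]$ obeys
$$\mathrm{Val}_{\rm ada}\le C\ln\ln(8NT/\varepsilon)\,\mathrm{Val}_{\rm iid}+\varepsilon$$
for all $N\ge2$, $T\ge1$, and $\varepsilon\in(0,1]$. No observability or growth condition is imposed, and the game may be arbitrarily large relative to $N$ and $T$. Theorem 2 gives games in which the ratio is at least of order $\ln\ln N/\ln\ln\ln N$.

The double logarithm is a harmonic sum. Suppose an expert's posterior weight is $e^{k}$ or $e^{-k}$ times its prior weight. For $k$ not too small, IID data can imitate that situation for about $k$ nats of learning, so a nat at this scale costs Learner $O(\mathrm{Val}_{\rm iid}/k)$. An adversary can visit the scales $k\le\ln(NT)$ in turn and collect each payment. The main difficulty is that a posterior can occupy many scales at once.

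Section 2 defines the game. Section 3 proves lower bounds for IID data, which Section 4 turns into a strategy against an adversary. Section 5 constructs the separating games. Section 6 concludes and discusses earlier work.

## 2 Problem Setup: A Sequential Game with Feedback

Superscripts $t$ and $s$ are time indices, and $[N]:=\{1,\dots,N\}$.

> **Given:** $N\ge2$; $T\ge1$; finite non-empty sets $\mathcal A,\mathcal Z,\Sigma$; a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$; distributions $\phi(\cdot\mid a,z)$ on $\Sigma$
>
> **for** $t=1,\dots,T$ **do**
> 1. Nature chooses advice $x^t\in\mathcal A^N$ and an outcome $z^t\in\mathcal Z$, and reveals $x^t$
> 2. Learner chooses $a^t\in\mathcal A$ and loses $\ell(a^t,z^t)$
> 3. Learner observes only a signal $\sigma^t\sim\phi(\cdot\mid a^t,z^t)$
>
> **Game 1:** Expert Advice with Arbitrary Feedback

### 2.1 Player Strategies

Learner chooses $a^t$, possibly at random, from the current advice and its past observations. Nature is **IID** iff the pairs $(x^t,z^t)$ are drawn independently from one distribution, unknown to Learner. It is **oblivious** iff they form a fixed sequence. An **adaptive** Nature may randomize and use everything that happened in earlier periods.

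### 2.2 Objective

Learner's (pseudo-)regret is
$$\max_{i\in[N]}\mathbb E\sum_{t=1}^T\big[\ell(a^t,z^t)-\ell(x_i^t,z^t)\big].$$
Its minimax values over the three kinds of Nature are $\mathrm{Val}_{\rm iid}$, $\mathrm{Val}_{\rm obl}$, and $\mathrm{Val}_{\rm ada}$. Let $\overline{\mathrm{Val}}_{\rm iid}$ be the IID value with the maximum inside the expectation, as in [18]. Conditioning on the data sequence and applying Hoeffding's maximal inequality give, respectively,
$$\mathrm{Val}_{\rm iid}\le\overline{\mathrm{Val}}_{\rm iid}\le\mathrm{Val}_{\rm obl}\le\mathrm{Val}_{\rm ada},\qquad \overline{\mathrm{Val}}_{\rm iid}\le\mathrm{Val}_{\rm iid}+\sqrt{T\ln N}.\tag{A1}$$
Theorem 1 compares the outer two values in the chain. Theorem 2 separates the inner two.

### 2.3 Conventions

$X\lesssim Y$ means $X\le CY$ for a universal constant $C$. We use Bernstein's inequality in Freedman's form [10]. If martingale differences are bounded by $b$ in absolute value and their conditional variances sum to at most $V$, then their sum is at least $u>0$ with probability at most $\exp(-u^2/(2V+2bu/3))$.

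## 3 Lower Bounds

Put $R:=\mathrm{Val}_{\rm iid}$. In this section Learner follows a strategy attaining $R$, which exists by compactness. Each lemma bounds $R$ from below, in the following form: some action has one-period regret at most $R$ times a time term plus an information term.

For a signed measure $P$ on $\mathcal Z$, let
$$\ell(a,P):=\sum_zP(z)\ell(a,z),\qquad P^a(\sigma):=\sum_zP(z)\phi(\sigma\mid a,z).$$
For a distribution $P$, let $r_P(a):=\ell(a,P)-\min_b\ell(b,P)\ge0$.

### 3.1 Two Hypotheses

**Lemma 1 (Two Points).** For all distributions $P,P'$ on $\mathcal Z$, some action $a$ obeys
$$r_P(a)+r_{P'}(a)\le4R\Big(\frac1T+\Delta(a)\Big),\qquad \Delta(a):=\sum_\sigma\frac{(P^a(\sigma)-P'^a(\sigma))^2}{P^a(\sigma)+P'^a(\sigma)},$$
where $0/0:=0$.

*Proof.* Let expert 1 always recommend a best response to $P$, and the others a best response to $P'$. A fair coin decides whether the outcomes are IID from $P$ or from $P'$. Let $u$ be the current posterior probability of $P$, and let $F:=u(1-u)$.

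The conditional regret of $a$ is at least $F\cdot(r_P(a)+r_{P'}(a))$. The expected decrease of $F$ is the variance of the next posterior, namely
$$F^2\sum_\sigma\frac{(P^a(\sigma)-P'^a(\sigma))^2}{uP^a(\sigma)+(1-u)P'^a(\sigma)}\le F\Delta(a).$$
Let $\kappa:=\min_a(r_P(a)+r_{P'}(a))/(1/T+\Delta(a))$. Because $\mathbb EF^t$ is non-increasing,
$$R\ge\kappa\sum_{t=1}^T\mathbb E\Big[\frac{F^{t-1}}T+F^{t-1}-F^t\Big]\ge\kappa F^0=\frac\kappa4.\qquad\square$$

### 3.2 Planted Experts

**Definition 1 (Instance).** An **instance** is a probability vector $w$ on $[N]$ together with distributions $P_1,\dots,P_N$ on $\mathcal Z$. Its indices are called **roles**; those of weight zero are discarded. Let $Q:=\sum_iw_iP_i$, fix a best response $\bar a$ to $Q$, and put
$$r_i:=r_{P_i},\qquad g_i:=r_i(\bar a),\qquad v(S):=\sum_{i\in S}w_ig_i,\qquad L_i=L_i(a,\sigma):=\frac{P_i^a(\sigma)}{Q^a(\sigma)}.$$
$\mathbb E_a$ denotes expectation over $\sigma\sim Q^a$.

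Thus $\mathbb E_aL_i=1$ and $\sum_iw_iL_i=1$. By linearity of $\ell(a,\cdot)$,
$$\sum_iw_ir_i(a)=r_Q(a)+v([N]).\tag{Id2}$$

**Definition 2 (Planted Model).** Add a role $0$ with $P_0:=Q$ and $L_0:=1$. In each period, draw a vector of roles $(\rho_h^t)_{h\in[N]}$ independently from a fixed distribution under which $\rho_1^t=0$. Expert $h$ recommends a best response to $P_{\rho_h^t}$. Under **hypothesis** $h$, the outcome $z^t$ is drawn from $P_{\rho_h^t}$.

Every hypothesis is an IID strategy for Nature. For the rest of this section, $\mathbb E$ refers to hypothesis 1. On histories of roles, actions, and signals, the likelihood ratio of hypothesis $h$ to hypothesis 1 is $\Lambda_h^t:=\prod_{s\le t}L_{\rho_h^s}(a^s,\sigma^s)$. Therefore
$$\mathbb E\sum_t\Lambda_h^{t-1}r_{\rho_h^t}(a^t)\le R\quad\text{for all }h,\qquad\text{and in particular}\quad\mathbb E\sum_tr_Q(a^t)\le R.\tag{A3}$$

Learner might escape most of its regret by ruling out only a few hypotheses. The next lemma shows that such an escape reveals a hard two-point problem. Its coefficient $c_i^t$ measures how much of role $i$ is still played by plausible experts.

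**Lemma 2 (Surviving Roles).** Fix an instance, a planted model, a set $S$ of roles, $B\ge1$, and $D:\mathcal A\to[0,\infty)$. Suppose random vectors $c^t\in[0,1]^S$ satisfy

(C1) $\ B\,\mathbb E\sum_t\sum_{i\in S}c_i^tw_ir_i(a^t)\le3R$;

(C2) for all $t$, $\ \mathbb E\sum_{i\in S}c_i^tw_ig_i\ge v(S)\big(\frac1{10}-\sum_{s<t}\mathbb ED(a^s)\big)$; and

(C3) for every realized value $c$ and every $a$, $\ B^3\,\mathbb E_a\big(\sum_{i\in S}c_iw_i(L_i-1)\big)^2\le D(a)$.

Then some action obeys $r_Q(a)+Bv(S)\lesssim R\,(B/T+D(a))$.

*Proof.* Write $v:=v(S)$. Suppose first that, for every realized $c$ and every $a$,
$$r_Q(a)+B\sum_{i\in S}c_iw_i(r_i(a)-g_i)\ge-Bv/40.\tag{A4}$$
Let $\tau$ be the largest $t\le T$ with $\sum_{s<t}\mathbb ED(a^s)\le1/20$. Sum (A4) at $(c^t,a^t)$ over $t\le\tau$. All regrets are non-negative, so (A3), (C1), and (C2) give $4R\ge\tau Bv/40$. Hence
$$\sum_{t\le\tau}\mathbb E[r_Q(a^t)+Bv]\le161R.$$
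By maximality of $\tau$, $\sum_{t\le\tau}\mathbb E[1/T+D(a^t)]\ge1/20$. Some action therefore obeys $r_Q(a)+Bv\le3220R(1/T+D(a))$.

Now suppose (A4) fails at some $c$ and $a$. Let $\mu:=\sum_{i\in S}c_iw_iP_i\le Q$, with total mass $|\mu|$. The failure says
$$\ell(\bar a,Q+B\mu)-\ell(a,Q+B\mu)>Bv/40.$$
Put $\delta:=\mu-|\mu|Q$ and $\theta:=B/(1+B|\mu|)\in[1/2,B]$. Define the distributions
$$P_+:=\frac{Q+B\mu}{1+B|\mu|}=Q+\theta\delta,\qquad P_-:=Q-\frac\delta2\ge\frac Q2.$$
Then $r_{P_+}(\bar a)\ge\theta v/40$ and $Q=(P_++2\theta P_-)/(1+2\theta)$. Applying (Id2) to this mixture gives, for every action $b$,
$$r_{P_+}(b)+r_{P_-}(b)\ge r_Q(b)+\frac{r_{P_+}(\bar a)}{1+2\theta}\ge r_Q(b)+\frac v{160}.$$
For the pair $P_+,P_-$, the bound $P_-\ge Q/2$ and (C3) give
$$\Delta(b)\le2\big(\theta+\tfrac12\big)^2\,\mathbb E_b\Big(\sum_{i\in S}c_iw_i(L_i-1)\Big)^2\le\frac{5D(b)}B.$$
Apply Lemma 1 and multiply by $160B$. $\square$

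### 3.3 Light Roles

Let $f(x):=x/(1+x)$. Its tangent at $x$ exceeds its value at $xL$ by
$$\mathrm{Br}(x,L):=f(x)+f'(x)x(L-1)-f(xL)=\frac{x^2(L-1)^2}{(1+x)^2(1+xL)}.\tag{Id5}$$
For $k\ge1$, define
$$d_k(L):=\int_0^k\frac{(L-1)^2}{1+e^uL}\,du\ \ge\ \frac{(L-1)^2}{e(1+L)}.\tag{A6}$$

**Lemma 3 (Light Roles).** Let $m_i:=\lceil Nw_i\rceil$ and $k,B\ge1$. Suppose

(C4) $\ B^3Nw_i\le e^{1-k}m_i$ for all $i\in S$.

Then some action obeys
$$r_Q(a)+Bv(S)\lesssim R\Big(\frac BT+\frac1{kN}\sum_{i\in S}m_i\,\mathbb E_ad_k(L_i)\Big).$$

*Proof.* Because $\sum_im_i\le2N$, we can form $2N$ slots, of which $m_i$ carry role $i\in S$ and the rest carry role $0$. In each period, assign experts $2,\dots,N$ to distinct slots uniformly at random. Put
$$F(\lambda):=\frac1k\int_0^kf(e^u\lambda)\,du,\qquad c_i^t:=\frac1{m_i}\sum_{h:\rho_h^t=i}F(\Lambda_h^{t-1}),\qquad D(a):=\frac6{kN}\sum_{i\in S}m_i\mathbb E_ad_k(L_i).$$
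We check the conditions of Lemma 2.

Since $F(\lambda)\le\min\{1,e^k\lambda\}$, we have $c_i^t\in[0,1]$. By (C4), $Bc_i^tw_i\le\frac eN\sum_{h:\rho_h^t=i}\Lambda_h^{t-1}$. So (A3) gives (C1).

The roles are drawn afresh, so $\mathbb Ec_i^t=\frac1{2N}\sum_{h\ge2}\mathbb EF(\Lambda_h^{t-1})$ for every $i\in S$. At $t=1$ this is at least $1/8$. To bound its decrease, note that
$$\mathrm{Br}(x,L)\le\frac{(L-1)^2}{1+xL}\quad(x\ge1),\qquad \mathrm{Br}(x,L)\le x\,\frac{(L-1)^2}{1+L}\quad(x\le1).$$
The first bound is non-increasing in $x$. Integrating over any interval of length $k$ in $\ln x$ and using (A6),
$$F(\lambda)-\mathbb E_aF(\lambda L_i)\le\frac{1+e}k\,\mathbb E_ad_k(L_i).$$
At most $m_i$ experts hold role $i$. Hence the decrease in period $s$ is at most $\mathbb ED(a^s)$, which gives (C2).

Finally, $\sum_iw_i(1+L_i)=2$. Cauchy–Schwarz and (A6) yield
$$\Big(\sum_{i\in S}c_iw_i(L_i-1)\Big)^2\le2e\sum_{i\in S}w_id_k(L_i).$$
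Together with (C4) and $e^{1-k}\le1/k$, this gives (C3). $\square$

### 3.4 Heavy Roles

Fix $\varepsilon\in(0,1]$ and define the scales
$$J:=\lceil\log_2\ln(8NT/\varepsilon)\rceil\ge2,\qquad k_j:=10J\,2^j\quad(j\in[J]).$$
Define also
$$\iota_k(L):=\min\{L\ln L-L+1,\ k(1+L)\},\qquad\omega(x):=\frac{x^2}{1+|x|}.$$
The function $\omega$ is even and convex. It obeys $\omega(cx)\le c^2\omega(x)$ for $c\ge1$, and hence $\omega(x+y)\le2\omega(x)+2\omega(y)$. Taylor's theorem gives $L\ln L-L+1\ge(L-1)^2/(2\max\{1,L\})$. So, for $k\ge1$,
$$\omega(L-1)\le2\iota_k(L)\le2(L\ln L-L+1).\tag{A7}$$

A heavy role can be shared among many experts. We give each scale its own pool of experts, so that cheap information at one scale does not spoil another.

**Lemma 4 (Heavy Roles).** Suppose

(C5) $S_1,\dots,S_J$ are disjoint sets of roles, with $Nw_i\ge e^{2k_j}$ for $i\in S_j$; and

(C6) $\beta_1,\dots,\beta_J>0$ have sum at most 1.

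Let $S:=\bigcup_jS_j$ and $X_j:=\sum_{i\in S_j}w_i(L_i-1)$. Then some action obeys
$$r_Q(a)+v(S)\lesssim R\Big(\frac1T+\sum_{j=1}^J\frac1{k_j}\sum_{i\in S_j}w_i\mathbb E_a\iota_{k_j}(L_i)+\sum_{j=1}^J\mathbb E_a\frac{X_j^2}{\beta_j+|X_j|}\Big).$$

*Proof.* If $v(S)=0$, take $a=\bar a$. Otherwise $N\ge e^{2k_1}$, so experts $2,\dots,N$ contain $J$ disjoint pools of a common size $n\ge N/(2J)$. Put
$$\alpha_j:=\beta_j+\sum_{i\in S_j}w_i+\frac{v(S_j)}{v(S)},\qquad\text{so that}\quad\sum_j\alpha_j\le3.$$
In each period, each expert of pool $j$ independently takes role $i\in S_j$ with probability $\pi_i:=w_i/\alpha_j$, and role $0$ otherwise. Experts outside the pools take role $0$.

*State of a pool.* Fix $j$ and write $k:=k_j\ge40$. For a non-negative vector $\lambda$ indexed by the pool, let
$$\psi(x):=x\Big(1-\frac{\ln(1+x)}k\Big),\qquad M:=\frac1n\sum_h\lambda_h,\qquad Y:=\frac1n\sum_h\psi(\lambda_h)-\frac{M^2}4.$$
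Given the period's roles, the load on role $i$ is $\mu_i:=\frac1n\sum_{h:\rho_h=i}\lambda_h$. Call the period **balanced** iff $|\mu_i-M\pi_i|\le\pi_i/k$ for all $i\in S_j$.

Start from $\lambda\equiv1$, where $Y\ge0.7$. After an unbalanced period, set $\lambda:=0$. After a balanced one, do the following in order:

1. Multiply each $\lambda_h$ by $L_{\rho_h}$.
2. Set to zero each coordinate at which $\psi$ is negative.
3. If now $Y<0$, set $\lambda:=0$.

These rules keep $\lambda_h\le\min\{\Lambda_h,e^k\}$ and $0\le Y\le M-M^2/4$. In particular $M\le4$ and $Y\le\min\{1,M\}$.

*Balance.* Given the past, $\mu_i$ is a sum of independent terms in $[0,e^k/n]$. Its mean is $M\pi_i$ and its variance is at most $4e^k\pi_i/n$. Also $n\pi_i\ge e^{2k}/(6J)$. By Bernstein's inequality, role $i$ violates balance with probability at most
$$2\exp\Big(-\frac{n\pi_i}{9k^2e^k}\Big)\le2\exp\Big(-\frac{e^k}{54Jk^2}\Big)\le\frac1{10NT}.$$
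The last step uses $e^k/k^2\ge e^{10J}\ge54J\,2^{J+1}$ and $2^{J+1}\ge\ln(20NT)$. Thus each period is unbalanced with probability at most $1/(10T)$.

*Decrease of $Y$.* Consider a balanced period, and let $Y'$ be the updated value. Put
$$\tau_h:=\psi(\lambda_h)+\psi'(\lambda_h)\lambda_h(L_{\rho_h}-1),\qquad\xi:=\sum_{i\in S_j}\mu_i(L_i-1),\qquad\Theta:=\frac1n\sum_h\tau_h-\frac{M^2}4-\frac{M\xi}2.$$
Then $\mathbb E_a\Theta=Y$. Differentiation gives
$$-\psi''(x)\le\frac1{kx},\qquad\psi'(x)\le1,\qquad\psi(x)-x\psi'(x)\le x.$$
The last two imply $\tau_h\le\lambda_h(1+L_{\rho_h})$. With the first, this yields
$$\tau_h-\max\{\psi(\lambda_hL_{\rho_h}),0\}\le\frac{\lambda_h}k\,\iota_k(L_{\rho_h}).$$
The mass after step 2 is at most $M+\xi$. Therefore $\Theta-Y'\le\frac1k\sum_i\mu_i\iota_k(L_i)+\xi^2/4$.

Always $\xi\ge-M\ge-4$. When $\xi>4$, we use instead $\Theta-Y'\le\Theta\le2M+\xi\le3\xi$. In either case,
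$$\Theta-Y'\le\frac5k\sum_{i\in S_j}\pi_i\iota_k(L_i)+4\omega(\xi).$$
By balance, $\xi=MX_j/\alpha_j+\sum_i\epsilon_i\pi_i(L_i-1)$ with $|\epsilon_i|\le1/k$. Convexity of $\omega$ then gives
$$\omega(\xi)\le32\,\omega(X_j/\alpha_j)+\frac2k\sum_{i\in S_j}\pi_i\,\omega(L_i-1).$$
Using (A7) and $\alpha_j\ge\beta_j$, we obtain, for a universal $C_0\ge3$,
$$\alpha_j(Y-\mathbb E_aY')\le D_j(a):=C_0\Big(\frac1k\sum_{i\in S_j}w_i\mathbb E_a\iota_k(L_i)+\mathbb E_a\frac{X_j^2}{\beta_j+|X_j|}\Big).\tag{A8}$$

*Conclusion.* For $i\in S_j$, let $c_i^t:=\frac14\max\{M^{t-1}-1/k_j,0\}$ if period $t$ is balanced for pool $j$, and $c_i^t:=0$ otherwise. We apply Lemma 2 with $B:=1$ and $D:=\sum_jD_j$.

Balance gives $c_i^tw_i\le\alpha_j\mu_i^t$. Because $\lambda_h\le\Lambda_h$ and $\sum_j\alpha_j\le3$, (A3) gives (C1).

Unbalanced periods reduce $\mathbb EY$ by at most $1/(10T)$ each. So (A8) and $Y\le\min\{1,M\}$ imply, for $i\in S_j$,
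$$\mathbb Ec_i^t\ge\frac14\Big(\mathbb EY^{t-1}-\frac1{40}-\frac1{10T}\Big)\ge\frac1{10}-\frac1{\alpha_j}\sum_{s<t}\mathbb ED_j(a^s).$$
Multiply by $w_ig_i$ and sum. Since $v(S_j)\le\alpha_jv(S)$, this gives (C2).

Finally, $c$ is constant on each $S_j$, and $\sum_j(\beta_j+|X_j|)\le3$. By Cauchy–Schwarz,
$$\Big(\sum_{i\in S}c_iw_i(L_i-1)\Big)^2\le\Big(\sum_j|X_j|\Big)^2\le3\sum_j\frac{X_j^2}{\beta_j+|X_j|},$$
which gives (C3). $\square$

## 4 Upper Bounds

### 4.1 Posteriors and Tiers

By the minimax theorem for finite games, there is a joint prior on a deterministic adaptive Nature and an expert $i_*$ under which every Learner has expected regret at least $\mathrm{Val}_{\rm ada}$ against $i_*$. The optimal Bayesian regret is concave in the prior and invariant under renaming experts. We may therefore average over renamings and take $i_*$ to be uniform.

Fix this prior and a deterministic Learner. After the advice of period $t$ is seen, let $w_i^t$ be the posterior probability of $i_*=i$. Let $P_i^t$ be the conditional law of $z^t$ given the same history and $i_*=i$. These form an instance. By (Id2), the conditional regret of action $a$ is at most $r_Q(a)+v([N])$.

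The signal changes the posterior from $w_i$ to $w_iL_i$. Through the alternating advice and signal updates, each posterior weight is a martingale starting at $1/N$.

**Definition 3 (Tiers).** Let $y_i:=\ln(Nw_i)$. Every expert starts in tier $0$, and tiers are revised after each period's advice. An expert in tier $j\ge1$ stays there iff $2k_j\le y_i<8k_j$. Every other expert is placed in the tier $j\ge1$ with $4k_j\le y_i<8k_j$, or in tier $0$ if $y_i<4k_1$.

No tier exceeds $J$, because $y_i\le\ln N\le2^J$. In each period, divide the roles as follows:

- for $j\in[J]$, $S_j$ is tier $j$;
- $S_0$ consists of the members of tier $0$ with $y_i>-2k_1$;
- for $j\in[J]$, $S_{-j}$ consists of the roles with $-4k_j<y_i\le-2k_j$.

The remaining roles have total weight at most $e^{-4k_J}\le\varepsilon/T$.

Let $W_j$ be the posterior mass of tier $j$, extended by zero to all integers $j$. Smooth it by the convolution
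$$\beta:=W*K,\qquad K(j):=\tfrac13\,2^{-|j|}.$$
Then $\beta$ is a positive probability vector on $\mathbb Z$, and adjacent entries differ by a factor of at most 2.

The information terms of Lemmas 3 and 4 are collected in
$$I(a):=\frac1N\sum_{i\in S_0}m_i\mathbb E_ad_1(L_i)+\sum_{j=1}^J\frac1{k_j}\Big(\frac1N\sum_{i\in S_{-j}}\mathbb E_ad_{k_j}(L_i)+\sum_{i\in S_j}w_i\mathbb E_a\iota_{k_j}(L_i)\Big),$$
$$G(a):=\sum_{j=1}^J\mathbb E_a\frac{X_j^2}{\beta_j+|X_j|}.$$

### 4.2 Information Budgets

**Lemma 5 (Individual Information).** For every deterministic Learner, $\mathbb E\sum_tI^t(a^t)\lesssim J$.

*Proof.* For each $i$ and $y\in\mathbb R$, the process $(1+e^y)f(Nw_ie^{-y})$ is a non-negative supermartingale starting at 1. By (Id5),
$$\mathbb E\sum_t(1+e^y)\,\mathrm{Br}(e^{y_i^t-y},L_i^t)\le1.$$
Let $\nu$ have density $1$ on $|y|\le5k_1$, density $1/|y|$ on $5k_1<|y|\le9k_J$, and no other mass. Then $\nu(\mathbb R)\lesssim J$. It suffices to show that role $i$ contributes to $I(a)$ at most a constant times $\mathbb E_ab_i/N$, where
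$$b_i:=\int(1+e^y)\,\mathrm{Br}(e^{y_i-y},L_i)\,\nu(dy).$$
For $u\ge0$,
$$\mathrm{Br}(e^u,L)\ge\frac{(L-1)^2}{4(1+e^uL)},\qquad e^u\,\mathrm{Br}(e^{-u},L)\ge\frac{(L-1)^2}{4(e^u+L)}.$$

If $i\in S_0$, restrict the integral to $[y_i-1,y_i]$. There $1+e^y\ge m_i/e$, so $b_i\ge m_id_1(L_i)/(4e)$.

If $i\in S_{-j}$, restrict it to $[y_i-k_j,y_i]$. This gives $b_i\ge d_{k_j}(L_i)/(20k_j)$.

If $i\in S_j$ with $j\ge1$, restrict it to $[y_i,y_i+k_j]$. This gives
$$b_i\ge\frac{Nw_i}{36k_j}\int_0^{k_j}\frac{(L_i-1)^2}{e^u+L_i}\,du.$$
The last integral is at least $\iota_{k_j}(L_i)/12$. Indeed, for $L_i\le e$ it is at least $(L_i-1)^2/(2e)$, whereas $\iota_{k_j}(L_i)\le(L_i-1)^2$. For $L_i>e$, put $m:=\min\{k_j,\ln L_i\}$. The range $u\le m$ contributes at least $L_im/6$, whereas $\iota_{k_j}(L_i)\le2L_im$. $\square$

**Lemma 6 (Tier Information).** For every deterministic Learner, $\mathbb E\sum_tG^t(a^t)\lesssim J$.

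*Proof.* We first bound the total distance $U\le JT$ travelled by the tier of $i_*$. A stay in tier $j\ge1$ begins with $y_{i_*}\ge4k_j$. It ends in a downward move only if $y_{i_*}$ later falls below $2k_j$. Conditionally on $i_*=i$, the process $1/w_i$ is a non-negative supermartingale. By Ville's inequality, each stay ends downward with conditional probability at most $e^{-2k_1}$.

There are at most $U$ such stays, and each downward move has length at most $J$. The upward distance exceeds the downward distance by at most $J$. Hence $\mathbb EU\le J+2Je^{-2k_1}\mathbb EU$, and so $\mathbb EU\le2J$.

Next we follow the Shannon entropy $H(\beta)$, which is non-negative and starts at the constant $H(K)$. There are three kinds of update.

*Advice, with tiers held fixed.* By concavity, the expected entropy does not increase.

*Revision of tiers.* The new entropy is at most $-\sum_j\beta_j^{\rm new}\ln\beta_j^{\rm old}$. The function $j\mapsto\ln\beta_j^{\rm old}$ is $(\ln2)$-Lipschitz. So the entropy rises by at most $\ln2$ times the posterior mean distance moved. These rises total at most $2J\ln2$ in expectation.

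*Signal, with tiers held fixed.* Write the update as $\beta\mapsto\beta+\delta$. Because $5K(j)-2K(j-1)-2K(j+1)=\mathbf 1\{j=0\}$,
$$X_j=5\delta_j-2\delta_{j-1}-2\delta_{j+1}.$$
Adjacent entries of $\beta$ are comparable, so the properties of $\omega$ and (A7) give
$$\sum_{j=1}^J\beta_j\,\omega(X_j/\beta_j)\lesssim\sum_{j\in\mathbb Z}\beta_j\,\omega(\delta_j/\beta_j)\le2\,\mathrm{KL}(\beta+\delta\,\|\,\beta).$$
Since $\mathbb E_a\delta=0$, taking expectations yields $G(a)\lesssim H(\beta)-\mathbb E_aH(\beta+\delta)$.

Summing over all updates concludes the proof. $\square$

### 4.3 Game Value Bound

**Theorem 1 (Value Upper Bound).** There is a universal constant $C$ such that, for every choice of the parameters of Game 1 and every $\varepsilon\in(0,1]$,
$$\mathrm{Val}_{\rm ada}\le C\ln\ln(8NT/\varepsilon)\,\mathrm{Val}_{\rm iid}+\varepsilon.$$

*Proof.* We define Learner period by period against the prior of Section 4.1. For the current instance, let $v_*$ be the largest of
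$$v(S_1\cup\dots\cup S_J),\quad v(S_0),\quad Jv(S_{-1}),\ \dots,\ Jv(S_{-J}).$$
Because $g_i\le1$, we have $v([N])\le3v_*+\varepsilon/T$. Choose an action according to which term is largest:

- for $S_1\cup\dots\cup S_J$, use Lemma 4;
- for $S_0$, use Lemma 3 with $k=B=1$;
- for $S_{-j}$, use Lemma 3 with $k=k_j$ and $B=J$. Here $m_i=1$, and (C4) holds because $J^3\le e^{k_j}$.

In each case $r_Q(a)+v_*\lesssim R\,(J/T+I(a)+G(a))$. By Lemmas 5 and 6, for universal constants $C'$ and $C''$,
$$\mathrm{Val}_{\rm ada}\le\varepsilon+C'R\Big(J+\mathbb E\sum_t\big[I^t(a^t)+G^t(a^t)\big]\Big)\le\varepsilon+C''JR.\qquad\square$$

**Remark:** Suppose $\mathrm{Val}_{\rm iid}\ge1$, and take $\varepsilon=1$. A minimax strategy for adaptive data is then competitive under unknown regularity in the sense of [18], for pseudo-regret, with factor $O(\ln\ln(8NT))$.

## 5 A Case Study: Forecasting with a Shortlist

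Let $n$ be a sufficiently large integer. For $j\in[n]$, put
$$N:=2^{n^22^n},\quad T:=n16^n,\quad p_j:=2^{j-n},\quad\theta_j:=N^{p_j},\quad b_j:=\frac N{\theta_j},\quad\gamma^2:=\frac{n\ln N}{8T}.$$
Then $\theta_1=4^{n^2}$, $b_n=1$, and $\gamma^2\le n^28^{-n}$. Let $e_1,\dots,e_N$ be the vertices of the probability simplex on $[N]$. Fix a finite Euclidean $1/T$-net of that simplex which contains the vertices.

> **Outcome:** a label $y\in[N]$ and a mode $j\in[n]$
>
> **Action:** a forecast $q$ from the net and a ranking of the labels. In mode $j$, the first $b_j$ labels are **shortlisted**
>
> **Loss:** $\frac12\|q-e_y\|_2^2$
>
> **Signal:** the mode and, for each label $c$, an independent sign $\sigma_c\in\{-1,1\}$ with mean $\gamma_c\mathbf 1\{y=c\}$. Here $\gamma_c:=\gamma$ if $c$ is shortlisted, and $\gamma_c:=\gamma\sqrt{p_j}$ otherwise
>
> **Game 2:** Forecasting with a Shortlist

This is a case of Game 1, with $N$ experts and horizon $T$. Higher modes give better background signals but shorter shortlists. An adversary will raise the mode before each shortlist becomes useful, whereas IID data cannot schedule the modes.

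### 5.1 Adversarial Data

**Lemma 7 (Linear Regret).** In Game 2, $\mathrm{Val}_{\rm obl}\ge T/16$.

*Proof.* Let every expert $i$ always forecast $e_i$. Use modes $1,\dots,n$ in order, for $T/n$ periods each. Under $\mathbb P_i$ the label is always $i$, so expert $i$ loses nothing. Under an auxiliary law $\mathbb P_0$, all signs are fair.

Let $\tau_i$ be the first period in which label $i$ is shortlisted or receives forecast probability above $1/2$. Suppose period $t$ has mode $j$. On $\{\tau_i=t\}$, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ before that period's signal is
$$\Lambda:=\prod_{s<t}\big(1+\gamma\sqrt{p_{j^s}}\,\sigma_i^s\big),\qquad\text{with}\quad\mathbb E_0\Lambda^2\le\exp(2\gamma^2p_jT/n)=\theta_j^{1/4}.$$
At most $b_j+1\le2N/\theta_j$ labels have $\tau_i=t$. By Cauchy–Schwarz,
$$\frac1N\sum_i\mathbb P_i(\tau_i=t)\le\big(2\theta_j^{-3/4}\big)^{1/2}\le\frac1{2T}$$
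for large $n$. Hence, for some $i$, with $\mathbb P_i$-probability at least $1/2$ there is no such period. Learner then loses at least $1/8$ in every period. $\square$

### 5.2 IID Data

Fix an arbitrary IID Nature, and let $x_i$ denote expert $i$'s forecast. For a probability vector $\alpha$ over experts, put
$$x_\alpha:=\sum_i\alpha_ix_i,\qquad\mathrm{Risk}(\alpha):=\tfrac12\mathbb E\|x_\alpha-e_y\|_2^2,\qquad\mathrm{Exc}(\alpha):=\mathrm{Risk}(\alpha)-\min_i\mathrm{Risk}(e_i).$$

**Lemma 8 (Screening).** Given $\alpha$ and $\eta\in[1/n,1]$, Learner can use its rankings during $O(T/(n\eta))$ periods to produce a probability vector $\alpha'$ with the following property. If $\mathrm{Exc}(\alpha)\le\eta$, then $\mathrm{Exc}(\alpha')\le7\eta/8$ with probability at least $1-2^{-n}$.

*Proof.* Put $\delta_i:=x_i-x_\alpha$, $\ s_{ij}:=\mathbb E[\|\delta_i\|_2^2\mathbf 1\{\text{mode}=j\}]$, and $s_i:=\sum_js_{ij}$. The gain from moving halfway to expert $i$ is
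$$\Gamma_i:=\mathrm{Risk}(\alpha)-\mathrm{Risk}\Big(\frac{\alpha+e_i}2\Big)=\frac{\mathrm{Risk}(\alpha)-\mathrm{Risk}(e_i)}2+\frac{s_i}8.\tag{Id9}$$
Whatever the ranking, each period supplies the conditionally unbiased estimate
$$\widehat\Gamma_i:=\frac12\sum_c\delta_i(c)\Big(\frac{\sigma_c}{\gamma_c}-x_\alpha(c)\Big)-\frac{\|\delta_i\|_2^2}8,\qquad|\widehat\Gamma_i|\le\frac3{\gamma\sqrt{p_1}}.$$

*Calibration.* Observe advice and modes for $4^n$ periods. Let $\hat s_{ij}$ be the empirical estimate of $s_{ij}$ plus $2/n^2$, and let $\hat s_i:=\sum_j\hat s_{ij}\ge1/n$. By Hoeffding's inequality and a union bound, with probability at least $1-4^{-n}$,
$$s_{ij}\le\hat s_{ij}\le s_{ij}+3/n^2\quad\text{for all }i,j.$$
Condition on this event. Define
$$\Delta_i:=\frac{\eta+\hat s_i}{64},\qquad U_{ij}:=\hat s_i+\sum_{j'\ge j}\frac{\hat s_{ij'}}{p_{j'}},\qquad T_{ij}:=\Big\lceil\frac{C_1U_{ij}\ln\theta_j}{\gamma^2\Delta_i^2}\Big\rceil,$$
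where $C_1$ is a large universal constant.

*Procedure.* All experts are tested simultaneously, each on its own schedule. Expert $i$ goes through stages $1,\dots,n$, with stage $j$ lasting $T_{ij}$ periods. It passes a stage iff its average $\widehat\Gamma_i$ over that stage exceeds $\eta/8+\Delta_i$. Its testing ends at its first failure.

Let $E_j$ be the set of experts that have so far passed stage $j$. As soon as $|E_j|>b_j/(2\cdot4^n)$ for some $j$, stop. Draw $i$ uniformly from that $E_j$ and return $(\alpha+e_i)/2$. Because $b_n=1$, a single expert passing stage $n$ triggers this rule. If every expert fails before a stop, return $\alpha$.

Call label $c$ **large** for expert $i$ in the current period iff $|\delta_i(c)|\ge4^{-n}$. Since $\|\delta_i\|_1\le2$, each expert has at most $2\cdot4^n$ large labels. Its other labels contribute at most $2\cdot4^{-n}$ to $\|\delta_i\|_2^2$. Rank first the labels that are large for members of $E_n$, then those for $E_{n-1}$, and so on. The sets $E_j$ are nested. Hence, until the stop, mode $j$ shortlists every large label of every member of $E_j$.

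*Duration.* Because $\sum_{j\le j'}p_j\le2p_{j'}$, we have $\sum_jp_jU_{ij}\le4\hat s_i$. Therefore
$$\sum_jT_{ij}\lesssim n+\frac{\hat s_i\ln N}{\gamma^2(\eta+\hat s_i)^2}\lesssim\frac T{n\eta}.$$
This holds whether or not calibration succeeds, and it absorbs the $4^n$ calibration periods.

*Accuracy.* While expert $i$ is in stage $j$, its large labels are shortlisted in every mode below $j$. The variance of $\widehat\Gamma_i$ given the earlier periods is thus at most
$$1+\frac1{4\gamma^2}\Big(s_i+\frac{2\cdot4^{-n}}{p_1}+\sum_{j'\ge j}\frac{s_{ij'}}{p_{j'}}\Big)\lesssim\frac{U_{ij}}{\gamma^2}.$$
Also $\Delta_i/(\gamma\sqrt{p_1})\le U_{ij}/\gamma^2$, because $\Delta_i\le1$ and $\gamma/\sqrt{p_1}\le n2^{-n}\le1/n$. Apply Bernstein's inequality to the stage's martingale, stopped when the procedure stops. For $C_1$ large enough, the probability that expert $i$ completes stage $j$ with an error of at least $\Delta_i$ is at most $\theta_j^{-2}$.

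Call expert $i$ **bad** iff $\Gamma_i\le\eta/8$. The expected number of bad experts that enter $E_j$ is at most $N\theta_j^{-2}$. So a bad expert is drawn with probability at most
$$\sum_j\frac{N\theta_j^{-2}}{b_j/(2\cdot4^n)}\le\frac{2n4^n}{\theta_1}.$$
Drawing any other expert lowers the risk by more than $\eta/8$.

Returning $\alpha$ is acceptable when $\mathrm{Exc}(\alpha)<\eta/2$. Otherwise, let $i$ be a best expert. By (Id9) and $\hat s_i\le s_i+3\eta$,
$$\Gamma_i\ge\frac\eta8+\frac{\eta+s_i}8\ge\frac\eta8+2\Delta_i.$$
This expert fails some stage with probability at most $n\theta_1^{-2}$, and $\alpha$ can be returned only if it does. For large $n$, the three failure probabilities sum to at most $2^{-n}$. $\square$

### 5.3 Separation

**Theorem 2 (Value Separation).** There is a universal $c>0$ such that, for all sufficiently large $n$, Game 2 has $T\le N$ and
$$\mathrm{Val}_{\rm obl}\ge c\,\frac{\ln\ln N}{\ln\ln\ln N}\,\overline{\mathrm{Val}}_{\rm iid}.$$

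*Proof.* Start from any $\alpha$. Run Lemma 8 successively with $\eta=1,\frac78,(\frac78)^2,\dots$ while $\eta\ge1/n$ and time remains. Pad each run to its deterministic length bound, and keep the last $\alpha$ afterwards. In every period, forecast the net point nearest to the current $x_\alpha$.

There are $O(\ln n)$ runs. If the earlier runs succeed, each run costs $O(T/n)$ in expected regret, as do the periods after the last run. Failures add $O(T2^{-n}\ln n)$, and rounding adds $O(1)$. Since $\sqrt{T\ln N}\le T/n$, (A1) gives
$$\overline{\mathrm{Val}}_{\rm iid}\lesssim\frac{T\ln n}n.$$
Lemma 7 and $\ln\ln N=\Theta(n)$ conclude the proof. $\square$

**Corollary 1 (Price of Adversarial Data).** Let $\mathrm{Price}(M)$ be the supremum of $\mathrm{Val}_{\rm ada}/\mathrm{Val}_{\rm iid}$ over all cases of Game 1 with $NT\le M$ and $\mathrm{Val}_{\rm iid}\ge1$. For all sufficiently large $M$,
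$$\frac{\ln\ln M}{\ln\ln\ln M}\lesssim\mathrm{Price}(M)\lesssim\ln\ln M.$$
The same bounds hold for the ratio $\mathrm{Val}_{\rm obl}/\overline{\mathrm{Val}}_{\rm iid}$.

*Proof.* The upper bounds follow from Theorem 1 with $\varepsilon=1$ and (A1). For the lower bounds, take the largest $n$ with $N^2\le M$ in Theorem 2. Lemma 7 and Theorem 1 show that $\mathrm{Val}_{\rm iid}\gtrsim T/n$ in that game, so $\mathrm{Val}_{\rm iid}\ge1$ for large $n$. $\square$

## 6 Conclusion

For finite games with expert advice, the principle that adversarial data is hardly worse than IID data holds under every feedback model. Its constant-factor form does not hold uniformly over games.

### 6.1 Other Relevant Literature

For a fixed finite partial monitoring game, the stochastic and adversarial classifications have the same exponents in $T$ [2, 15]. Lattimore [13] characterizes the adversarial exponent through an information ratio, allowing infinitely many outcomes. These results allow constants that depend on the game.

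The closest general comparison is that of Foster, Rakhlin, Sekhari, and Sridharan [9], which builds on [14]. They bound adversarial regret by a convexified decision-estimation coefficient and the logarithm of the number of comparators. Their lower bound uses static mixtures and a localized coefficient, and lacks that logarithm. The stochastic bounds of [8] retain a similar estimation gap, which [7] closes up to polynomial factors for convex classes.

For a fixed comparator class, a power of $\ln N$ can be unavoidable. For instance, $N$ thresholds have IID regret $O(\sqrt T)$ but adversarial regret $\Omega(\sqrt{T\ln N})$ for large $T$ [3]. Theorem 1 therefore depends on Nature's control of the advice.

For $K$-armed bandits with expert advice, Chase, Ito, and Mehalel [6] use an adaptive adversary to prove a pseudo-regret lower bound of order $\sqrt{TK\ln(N/K)}$, when $N\ge2K$ and $T\ge K\ln(N/K)$. Theorem 1 transfers this bound, and any other of its kind for Game 1, to IID data at a doubly logarithmic cost.

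Several ingredients above come from earlier work.

- Lemma 1 is a sequential form of Le Cam's method [16].
- Random advice in lower bounds goes back to [5]. Planted experts arranged in batches appear in [12, 6].
- Charging Bayesian regret to information is due to Russo and Van Roy [17]. Its combination with minimax duality appears in [4], and its extension to general potentials in [15].
- The halfway step in Lemma 8 is related to Audibert's star algorithm [1], and its staged testing to distilled sensing [11].

### 6.2 Future Work

A factor of $\ln\ln\ln M$ remains in Corollary 1, and we have not determined which side is correct. The separation uses growing $N$, so it does not show that the factor must grow with $T$ when $N$ is fixed. Against adaptive Nature, Theorem 1 does not cover regret to the expert that is best in hindsight. Its proof also uses the minimax theorem and supplies no efficient algorithm.
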